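\documentclass{article}

\usepackage{url, amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\vg{{\bar \nu}}
\def\vol{\mathrm{vol}}
\def\OO{\widehat{O}}

\title{Network vulnerability in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vulnerability of a network, as defined by Bozzo, Franceschet and Rinaldi, is the largest value of $|S|-|N(S)|$ over the non-empty independent sets $S$. When this value is negative, the known methods solve one linear program, or one matching problem, for each node. We give a randomized algorithm that, with high probability, computes the exact vulnerability of any simple, connected, unweighted and undirected graph with $m$ edges in time $m^{1+o(1)}$, whatever the sign and the magnitude of the answer. With the same guarantees the algorithm lists all the inclusion-minimal independent sets of maximum vulnerability and finds a set of maximum power.
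\end{abstract}

\section{Introduction} \label{introduction}

A large group of actors with no internal ties and few contacts depends heavily on those contacts. Bozzo, Franceschet and Rinaldi \cite{BFR} measure this dependence by the difference between the size of the group and the size of its neighborhood. The largest such difference over the non-empty independent sets of a graph $G$ is the vulnerability $\vg_G$ of $G$.

Their main computational result is that $\vg_G$ can be found in polynomial time. For a graph with $n$ nodes and $m$ edges they need time $O(n^{1/2}m)$ if $\vg_G>0$ and $O(n^{3/2}m)$ if $\vg_G=0$ \cite[Theorem 4]{BFR}. In general they solve $n$ linear programs, each forcing one node into the solution \cite[Theorem 5 and Corollary 3]{BFR}. The first two cases in fact need only one maximum flow \cite{IOY}, which now takes almost-linear time \cite{CKL,BCK}. Each of the $n$ linear programs is also a flow problem, so the negative case takes time $nm^{1+o(1)}$. We know of no published bound below order $nm$ for this case.

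In this paper we remove the factor $n$. We prove (Theorem \ref{main}) that the vulnerability of every simple, connected, unweighted graph can be computed in time $m^{1+o(1)}$ by a randomized algorithm that errs with probability at most $1/n$. This is optimal up to the factor $m^{o(1)}$. The algorithm also returns every inclusion-minimal optimal set.

A matching turns the quantity $|N(X)|-|X|$ into the number of in-neighbors of $X$ in a directed graph. We keep a set of terminals that meets an unknown optimal set $X$ and try to halve it repeatedly. When a halving step neither keeps a terminal in $X$ nor locates $X$, it reveals almost all the matched in-neighbors of $X$. We use this information to choose a new matching in which $X$ has far fewer matched in-neighbors, and we start again.

Section \ref{informal} explains what a negative vulnerability measures. Section \ref{formal} contains the algorithm and its analysis. Earlier work, including the sources of the techniques we borrow, is discussed in Section \ref{related}, and Section \ref{conclusion} concludes.

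\section{The meaning of negative vulnerability} \label{informal}

A network is called vulnerable when $\vg_G>0$. In the social support scenario of \cite{BFR}, the other networks are those in which the members of any independent group can be assigned distinct helpers among their neighbors. For such a network the value $\lambda=-\vg_G$ is a safety margin. After the loss of any $\lambda$ actors, every independent set still has at least as many neighbors as members, whereas the loss of $\lambda+1$ neighbors of an optimal set leaves a vulnerable network. The minimal optimal sets are the places where support can fail first.

If $\vg_G>0$, the requirement that the set be independent and non-empty can be dropped without changing the optimum. This is false if $\vg_G<0$. Take two cliques of $h\ge 4$ nodes with one node in common. The margin is $h-2$. However, the $h-1$ private nodes of one clique have only $h$ neighbors, themselves included, and both the empty set and the whole node set have exactly as many neighbors as members. An algorithm must therefore find the optimal sets among infeasible sets of much better value.

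\section{Computing vulnerability and power} \label{formal}

Let $G=(V,E)$ be a simple connected undirected graph with $n\ge2$ nodes and $m$ edges. For $A\subseteq V$, let $N(A)$ be the set of nodes with a neighbor in $A$; it may intersect $A$. Let $\vol(A)$ be the sum of the degrees in $G$ of the nodes of $A$. The {\em surplus}
$$s(A)=|N(A)|-|A|$$
is a submodular function, and $\lambda=-\vg_G$ is its minimum over the non-empty independent sets. A non-empty independent set of surplus $\lambda$ is {\em optimal}, and an inclusion-minimal optimal set is an {\em atom}.

We use the parameters
$$L=\lceil\log_2 n\rceil,\qquad d=\lceil L^{1/3}\rceil,\qquad M=2^d,\qquad K=32L^2M,\qquad \beta=2dK,$$
and write $\OO(x)$ for a quantity bounded by $x\cdot2^{O(d^2\log L)}=x\,n^{o(1)}$. In particular $K^d=\OO(1)$. These parameters always refer to the input graph. We assume that $n$ exceeds a suitable absolute constant, since smaller graphs can be searched exhaustively. In this section {\em with high probability} means with probability at least $1-n^{-8}L^{O(1)}$.

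A {\em candidate} is a pair $(t,R)$ with $t\in R\subseteq V$. It {\em captures} a set $X$ if $t\in X\subseteq R$. The {\em cost} of a procedure is the sum of three terms: the total size of the networks in which it computes maximum flows, its remaining running time, and the total volume of the sets $R$ in the candidates it outputs. All capacities will be integers bounded by a polynomial in $n$, after clearing denominators. A maximum flow in a network with $x$ arcs and integer capacities at most $W$ can be computed deterministically in time $x^{1+o(1)}\log W$ \cite{BCK}. Hence cost $\OO(m)$ implies time $m^{1+o(1)}$.

We also use the following standard fact. For $Y,R\subseteq V$ and node weights $w$, the function $|N(A)\cap Y|-w(A)$ has a unique smallest minimizer among the subsets $A$ of $R$. It is found by one minimum cut computation in a network of size $O(\vol(R))$. The same holds if a given node is forced into $A$.

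\subsection{Atoms and rigid sets}

We say that a non-empty set $X\subseteq U\subseteq V$ is {\em rigid in $U$} if
\begin{enumerate}
\item[(R1)] $s(A)>s(X)$ for every non-empty proper subset $A$ of $X$;
\item[(R2)] $s(A)\ge s(X)$ whenever $X\subseteq A\subseteq U$.
\end{enumerate}
Then $X$ is also rigid in every $U'$ with $X\subseteq U'\subseteq U$. Rigidity does not mention independence, and it is the only property of atoms used in most of the proof.

\begin{proposition} \label{atoms}
Let $X$ be an atom.
\begin{enumerate}
\item $X$ is disjoint from every other atom.
\item If $X\subseteq U$ and some node of $X$ has no neighbor in $U$, then $X$ is rigid in $U$.
\item For a candidate $(t,R)$, the smallest minimizer of $s(A)$ subject to $t\in A\subseteq R\setminus N(t)$ is independent. It equals $X$ if the candidate captures $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
As in \cite{BFR}, put $I(A)=A\setminus N(A)$. This set is independent and $N(I(A))\subseteq N(A)\setminus A$, so
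\begin{equation} \label{eq:I}
s(I(A))\le |N(A)\setminus A|-|I(A)|=s(A).
\end{equation}
Thus $s(A)\ge\lambda$ whenever some node of $A$ has no neighbor in $A$. This gives (R2) in item 2, and (R1) holds by the minimality of $X$.

If $X$ meets an atom $X'$, a common node has no neighbor in $X\cup X'$. Hence $s(X\cup X')\ge\lambda$, submodularity gives $s(X\cap X')\le\lambda$, and $X=X'$.

In item 3 the smallest minimizer $A$ has $t\in I(A)$, so $A=I(A)$ by (\ref{eq:I}). If $X$ is captured, then $X$ is a minimizer. So $A$ is an optimal subset of $X$, and $A=X$.
\end{proof}

A {\em frame} is a pair $(U,\pi)$, where $\emptyset\ne U\subseteq V$ and $\pi:U\to V$ is injective with $\pi(u)\in N(u)$ for all $u\in U$. It defines a digraph $D$ as follows. Take the nodes of $U$ and, for each $y\in N(U)\setminus\pi(U)$, a new node $y'$ with $\pi(y')=y$. Draw an arc from $x$ to $u$ whenever $u\in U$, $x\ne u$ and $\pi(x)\in N(u)$. The digraph has size $O(\vol(U))$, and $\pi$ is a bijection from its nodes to $N(U)$.

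For $A\subseteq U$, let $\partial A$ be the set of nodes of $D$ outside $A$ that have an arc into $A$. Then $\pi(\partial A)=N(A)\setminus\pi(A)$, so $|\partial A|=s(A)$. We put
$$g(A)=|\partial A\cap U|=|N(A)\cap\pi(U)|-|A|,\qquad \partial_ZA=(\partial A\cap U)\setminus Z\quad(Z\subseteq U).$$
The function $g$ is non-negative and submodular.

\begin{proposition} \label{rigid}
Let $X$ be rigid in $U$. Then $g(A)>g(X)$ for every non-empty proper subset $A$ of $X$. Moreover, for every $A\subseteq U$ that meets $X$ and every $Z\subseteq U$,
\begin{align}
|\partial X\setminus(A\cup\partial A)|&\le|X\cap\partial A|, \label{eq:key}\\
|\partial_ZX\setminus A|&\le|\partial_ZA|+|X\cap Z|. \label{eq:keyZ}
\end{align}
\end{proposition}
\begin{proof}
The first claim follows from (R1), since $s(A)-g(A)=|N(A)\setminus\pi(U)|$ is non-decreasing in $A$. Each node of $\partial(A\cap X)$ lies in $X\cap\partial A$ or in $\partial X\cap(A\cup\partial A)$. By (R1) there are at least $|\partial X|$ such nodes, which proves (\ref{eq:key}). It follows that
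$$|\partial_ZX\setminus A|\le|X\cap\partial A|+|\partial_ZX\cap\partial A|\le|X\cap Z|+|\partial_ZA\cap X|+|\partial_ZA\setminus X|,$$
which is (\ref{eq:keyZ}).
\end{proof}

None of the procedures below knows the set $X$. Their cost bounds are unconditional, and their probability bounds refer to a set $X$ fixed before the procedure starts.

\subsection{Three known tools}

The first tool is the shrink-wrapping technique of Quanrud \cite{Q}; see also \cite{CMT,Mo}. We prove the version we need.

\begin{proposition} \label{wrap}
In a frame $(U,\pi)$, let $h=g+\eta\,\vol$ with $\eta\ge0$, let $C,T\subseteq U$ and let $k,\phi>0$. Suppose that $h(A)\ge\phi\,\vol(A)$ for all $A\subseteq C$. At cost $\OO(\vol(C)+|T|+k|T|/\phi)$ one can find candidates that capture every $X\subseteq C$ such that $X$ meets $T$, $h(X)<k$, and $h(A)>h(X)$ for all non-empty proper subsets $A$ of $X$.
\end{proposition}
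\begin{proof}
Assume $T\ne\emptyset$ and compute a minimizer $B$ of $h(A)-k|A\cap T|$ over $A\subseteq C$. Comparison with the empty set gives $\vol(B)\le k|T|/\phi$.

Every $X$ as in the statement lies in $B$. Indeed, if $X\cap B=\emptyset$, adding $X$ to $B$ changes the objective by at most $h(X)-k<0$. If $\emptyset\ne X\cap B\ne X$, it changes it by at most $h(X)-h(X\cap B)<0$.

If $T=\{t\}$, output $(t,B)$, provided that $t\in B$. Otherwise split $T$ into halves and recurse on both, with $B$ in place of $C$. There are $O(L)$ levels, and at each level after the first the ground sets have total volume at most $2k|T|/\phi$.
\end{proof}

The second tool groups similar sets by random projections and a shifted grid, as in locality-sensitive hashing \cite{DIIM}. The {\em distance} of two sets is the size of their symmetric difference.

\begin{proposition} \label{cluster}
There is an integer constant $c\ge1$ with the following property. Given an indexed family of at most $n$ sets and an integer $\delta\ge1$, one can divide the family into classes of diameter at most $cL^3\delta$, in time $\OO(1)$ times the input size. Any fixed subfamily of diameter at most $\delta$ lies in one class with probability at least $1/2$.
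\end{proposition}
\begin{proof}
Let $a=\lceil3\sqrt{\delta L}\rceil$ and $w=30La$. Give each element $y$ a uniform random sign $\xi_y$, choose $\theta$ uniformly in $\{0,\dots,w-1\}$, and give each set $\sigma$ the key $\lfloor(\theta+\sum_{y\in\sigma}\xi_y)/w\rfloor$. Repeat this $3L$ times independently and group the sets whose keys all agree. If a group contains a set at distance more than $16w^2$ from a fixed smallest member, break it into singletons. The resulting diameters are at most $32w^2=O(L^3\delta)$.

By Hoeffding's inequality, the signed sums of two sets at distance at most $\delta$ differ by more than $a$ with probability at most $2e^{-4.5L}$. If this never happens within the subfamily, the shifts $\theta$ separate it with probability at most $3La/w=1/10$.

A sum of $j$ random signs takes any given value with probability at most $j^{-1/2}$. So two sets at distance more than $16w^2$ agree in one key with probability at most $2w/(4w)=1/2$. Hence some group is broken with probability at most $n^22^{-3L}\le1/n$. A union bound completes the proof.
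\end{proof}

The third tool is Menger's theorem. Let $\{v\}$, $J\subseteq U$ and $Y$ be pairwise disjoint sets of nodes of $D$, with $v\in U$. A {\em fan from $Y$ to $v$ through $J$} is a family of directed paths that start in $Y$, end in $v$, have all inner nodes in $J$, and pairwise share only $v$. If a largest fan has $j$ paths, there is a set $A$ with
\begin{equation} \label{eq:menger}
v\in A\subseteq J\cup\{v\},\qquad|\partial A\cap(Y\cup J)|\le j.
\end{equation}
To see this, take a set $W\subseteq Y\cup J$ of $j$ nodes that meets all such paths. Let $A$ consist of $v$ and the nodes of $J\setminus W$ that reach $v$ through $J\setminus W$. A largest fan is found with one flow in a network of size $O(\vol(J\cup\{v\}))$.

\subsection{Partitions that cut a rigid set into few pieces}

Fix a frame. A {\em forest} is an acyclic set of arcs of $D$ with both ends in $U$, at most one of which enters each node. Its trees partition $U$ and are directed away from their roots.

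The procedure {\sc Grow} receives a forest in which $\alpha$ roots are declared {\em active}, a set $Z_0\subseteq U$, an integer $\rho\ge1$, and a bound $\Delta\in\{1,2,\dots,\infty\}$. It repeats the following round while there are active roots.
\begin{enumerate}
\item Consider the active roots $v$ in turn, and let $P$ be the node set of the tree of $v$. A node is {\em saturated} if it is a starting node in $\Delta$ fans already stored in this round. Look for a fan of $\rho$ paths from the unsaturated nodes of $U\setminus(P\cup Z_0)$ to $v$ through $P\setminus(Z_0\cup\{v\})$. If there is one, store it. Otherwise $v$ {\em stalls} and is no longer active.
\item Draw one uniformly random order of $U$. In each stored fan select the path whose starting node comes first. The tree of that fan now points to the tree containing this starting node.
\item On each cycle of pointers leave one tree unchanged, with its root still active. In every other tree with a selected path, insert the arcs of the path, discarding the old arcs with the same heads.
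\end{enumerate}

\begin{proposition} \label{grow}
{\sc Grow} has cost $\OO(\vol(U))$ and returns a forest. Let $Z_1$ be the set of nodes that were saturated in some round.
\begin{enumerate}
\item $|Z_1|\le2\rho\alpha/\Delta$, and each node is the tail of at most $(\Delta+1)(L+1)$ inserted arcs.
\item No node of $Z_0$ is the tail of an inserted arc. Any other fixed node is such a tail with probability at most $2L^2/\rho$.
\item For the stalled roots $v$ one obtains pairwise disjoint sets $A_v\ni v$ with $|\partial_{Z_0\cup Z_1}A_v|<\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
A selected path contains the root of its tree. After its insertion, following parents from any node of that tree leads to the path, and then to its starting node. Since all cycles of pointers are broken, we obtain a forest. Every such cycle contains at least two trees, so the number of active roots at least halves. Thus there are at most $L+1$ rounds. The trees of a round are disjoint, which gives the cost bound.

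A round with $\alpha'$ active roots saturates at most $\rho\alpha'/\Delta$ nodes. In a round, a node starts at most $\Delta$ selected paths and is an inner node of at most one. This proves item 1.

For item 2, condition on everything before step 2 of a round, and assume $\rho\ge2$, the bound being trivial otherwise. A node is an inner node of at most one stored path, which is selected with probability $1/\rho$. Generate the order by independent uniform keys in $[0,1]$. A node with key $z$ comes first in a given fan with probability at most $(1-z)^{\rho-1}$. So it starts some selected path with probability at most
$$\int_0^\infty\min\{1,ne^{-z(\rho-1)}\}\,dz=\frac{1+\ln n}{\rho-1}.$$
The total over all rounds is at most $(L+1)(3+2\ln n)/\rho\le2L^2/\rho$.

For item 3, apply (\ref{eq:menger}) when $v$ stalls. From then on $v$ remains a root and its tree loses no node. Hence the sets $A_v$ lie in different trees of the final forest.
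\end{proof}

From now until the end of Section \ref{rematch}, let $r$ be an integer with $M<r\le n$, let $\rho=\lceil r/M\rceil$, and let $X$ be rigid in $U$ with $g(X)\le r$. Every $Z\subseteq U$ is of exactly one of three kinds:
\begin{itemize}
\item $Z$ {\em hits} $X$ if $|X\cap Z|>\rho$;
\item $Z$ {\em encloses} $X$ if $|X\cap Z|\le\rho$ and $|\partial_ZX|\le3\rho$;
\item $Z$ {\em spares} $X$ if $|X\cap Z|\le\rho$ and $|\partial_ZX|>3\rho$.
\end{itemize}
If $Z$ spares $X$, so does every subset of $Z$.

We want to cut a forest into small pieces of which few meet $X$. The difficulty is that a node at which we cut may lie outside $X$ and have many children in $X$. The next proof detaches these children and grows the forest again. The bound $\Delta$ keeps the recursion shallow.

\begin{proposition} \label{partition}
There is an integer $H=\OO(1)$, depending only on $n$, with the following property. Given $O\subseteq U$ and an integer $q$ with $1\le q\le|O|$, one can compute at cost $\OO(\vol(U))$:
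\begin{itemize}
\item at most $H$ partitions of $U$, each piece of which contains at most $|O|/q$ nodes of $O$;
\item sets $T',Z\subseteq U$ with $|T'|\le Hq$ and $|Z|\le H\rho q$.
\end{itemize}
With high probability the following holds: if $X\cap T'=\emptyset$ and $Z$ spares $X$, then in one of the partitions $X$ meets at most $\beta$ pieces.
\end{proposition}
\begin{proof}
Let $a=3(L+1)2^{d^2}K^dq$. The recursive procedure {\sc Split} receives a forest $F$ with $\alpha$ active roots and returns a set $S\subseteq U$. The sets $T'$ and $Z$ are global and initially empty.

If $\alpha\le a$, the call is a {\em leaf}. Scan $F$ from the bottom up. Whenever the remaining subtree of a node has more than $|O|/q$ nodes of $O$, put that node in $S$ and set the subtree aside. Then $|S|\le q$. Output the partition into the components of $F-S$ and the singletons of $S$. Add $S$ and the active roots to $T'$, and return $S$.

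If $\alpha>a$, run {\sc Grow} with $Z_0=\emptyset$, the value $\rho$ and $\Delta=\lceil\alpha/a\rceil$. Let $F'$ be the result, and add $Z_1$ to $Z$. Starting from $S=\emptyset$, repeat the following step $K$ times, and then return $S$:
\begin{quote}
Obtain $F''$ from $F'$ by deleting the arcs of $F'\setminus F$ whose tail is in $S$. Declare the heads of these arcs, and no other roots, active. Call {\sc Split} on $F''$ and add the returned set to $S$.
\end{quote}
We make $10L$ independent top calls on the forest with no arcs and all roots active.

{\em Size and cost.} We claim that a call with $\alpha\le2^{id^2}$, where $0\le i\le d$, has recursion depth at most $i$, and so returns at most $K^iq$ nodes. This is clear for a leaf, and in particular for $i=0$. Otherwise we use induction on $i$ and on the number of steps already made. Before each step $|S|\le K^iq$. By Proposition \ref{grow} and $\Delta+1\le3\alpha/a$, the forest $F''$ has at most
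$$K^dq\,(L+1)\,3\alpha/a=\alpha/2^{d^2}$$
active roots, which proves the claim. Since $n\le2^{d^3}$, a top call has depth at most $d$, at most $K^d$ leaves, and at most $K^d$ other calls. A leaf adds at most $2a$ nodes to $T'$, and any other call adds at most $2\rho a$ nodes to $Z$. The bounds follow with $H=20LK^da/q$.

{\em A good leaf exists.} An {\em entry} of a forest is a node outside $X$ with a child in $X$. Entries belong to $\partial X\cap U$. A leaf is {\em good} if its forest has at most $dK$ entries and its set $S$ contains none of them. A call on $F$ {\em succeeds} if there is a good leaf at or below it, or if the returned set contains an entry of $F$.

We show, from the bottom up, that a call at depth $j$ whose forest has at most $jK$ entries succeeds with probability at least $1/2$. Such a call always succeeds if it is a leaf. Otherwise let $Y$ be the set of nodes of $\partial X\cap U$ that are tails of arcs of $F'\setminus F$. Its expected size is at most $2L^2r/\rho\le K/16$, so $|Y|\le K/4$ with probability at least $3/4$.

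Suppose that $|Y|\le K/4$. Each $F''$ has at most $(j+1)K$ entries, so each of the $K$ subcalls succeeds with probability at least $1/2$, conditionally on the past. With probability at least $1-e^{-K/8}\ge3/4$, more than $K/4$ of them succeed. Consider a successful subcall that has no good leaf and returns no entry of $F$. It returns the tail of an arc of $F''\setminus F$ that enters $X$. This tail is in $Y$, and it was not yet in $S$, because the arc was not deleted. There can be at most $|Y|\le K/4$ such subcalls. So some other subcall succeeds, and with it the call on $F$. This has probability at least $(3/4)^2>1/2$.

The forest of a top call has no entries. Hence a good leaf exists with probability at least $1-2^{-10L}$.

{\em Counting pieces.} Take a good leaf, and suppose that $X\cap T'=\emptyset$ and that $Z$ spares $X$. From any node of $X$, follow parents until a root in $X$ or an entry is reached. No node of $S$ is visited. So every piece that meets $X$ contains an entry or a root belonging to $X$.

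A root $v\in X$ is not active, so it stalled in one of the at most $d$ runs of {\sc Grow} above the leaf. By Proposition \ref{grow} and (\ref{eq:keyZ}), $|\partial_ZX\setminus A_v|<2\rho$. Thus $A_v$ contains more than $\rho$ nodes of $\partial_ZX$. Within one run the sets $A_v$ are disjoint, and $|\partial_ZX|\le r\le M\rho$, so the run accounts for at most $M$ such roots. In all, $X$ meets at most $dK+dM\le\beta$ pieces.
\end{proof}

\subsection{Halving the set of terminals}

We call $y\in U$ a {\em $Z$-ancestor} of $v\in U$ if $D$ has a path from $y$ to $v$, possibly with no arcs, in which no arc has its tail in $Z$. The set $A$ of all $Z$-ancestors of $v$ satisfies $\partial_ZA=\emptyset$. By (\ref{eq:keyZ}),
\begin{equation} \label{eq:anc}
\text{for $v\in X$, all but at most $|X\cap Z|$ nodes of $\partial_ZX$ are $Z$-ancestors of $v$.}
\end{equation}
So if $Z$ spares $X$, any two nodes of $X$ have a common $Z$-ancestor outside $Z$. This will let us recover $X$ from one of its nodes.

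\begin{proposition} \label{halve}
Given $T\subseteq U$, one can compute at cost $\OO(\vol(U))$ a list of candidates and sets $T',Z\subseteq U$ with $|T'|\le|T|/2$. If $X$ meets $T$, then with high probability a candidate captures $X$, or $X$ meets $T'$, or $Z$ encloses $X$.
\end{proposition}
\begin{proof}
Let $q$ be a positive integer, chosen below, and let $\phi=\rho q/\vol(U)$. Start with $O=U$, $T'=Z=\emptyset$, and $R_t=\{t\}$ for $t\in T$. While $|O|\ge q$, perform the following {\em stage}. Apply Proposition \ref{partition} to $O$ and $q$, add the two sets it produces to $T'$ and $Z$, and process each of its partitions in two steps.
\begin{enumerate}
\item Repeat $40\beta L$ times. Form a set $Y$ by including each piece independently with probability $1/(2\beta)$. Compute a minimizer $B$ of $g(A)-\phi\,\vol(A)$ over $A\subseteq U\setminus Y$, and add $\partial B\cap U$ to $Z$. Apply Proposition \ref{wrap} to $C=U\setminus(Y\cup B)$ and $T$, with $\eta=0$ and $k=r+1$, and output its candidates.
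\item Use the current set $Z$. For each piece $P$, let $\Gamma(P)$ be the set of nodes that have a $Z$-ancestor in $P$ and whose $Z$-ancestors meet at most $\beta$ pieces. Call $P$ a {\em hub} if $\vol(\Gamma(P))>2H\beta\,\vol(U)/q$. For each piece $P$ that is not a hub and each $t\in T\cap\Gamma(P)$, add $\Gamma(P)$ to $R_t$.
\end{enumerate}
At the end of the stage, keep in $O$ only the nodes that lie in a hub of at least one partition of the stage. After the last stage add $O$ to $Z$. Then add to $T'$ a sample of $\lceil10L|Z|/\rho\rceil$ independent uniform nodes of $Z$, and output the candidates $(t,R_t)$ for $t\in T$.

The hypothesis of Proposition \ref{wrap} holds in step 1. For $A\subseteq C$, submodularity and the choice of $B$ give $g(A)\ge g(A\cup B)-g(B)\ge\phi\,\vol(A)$.

{\em Size and cost.} In each partition $\sum_P\vol(\Gamma(P))\le\beta\,\vol(U)$, so there are at most $q/(2H)$ hubs. The hubs of a stage therefore contain at most $|O|/2$ nodes of $O$, and there are at most $L+1$ stages. Comparison with the empty set gives $|\partial B\cap U|=g(B)\le\phi\,\vol(U)=\rho q$. Hence $|Z|=\OO(\rho q)$, and $|T'|\le H'q$ for a number $H'=\OO(1)$ that depends only on $n$.

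We choose $q=\lfloor|T|/(2H')\rfloor$. If this is zero, we skip the construction and output $T'=Z=\emptyset$ and the candidates $(t,U)$ for $t\in T$, which satisfies the statement. Otherwise $|T'|\le|T|/2$ and $|T|/q\le4H'$.

Each use of Proposition \ref{wrap} costs $\OO(\vol(U))$, because
$$\frac{k|T|}{\phi}=\frac{r+1}{\rho}\cdot\frac{|T|}{q}\,\vol(U)\le8MH'\,\vol(U).$$
To compute the sets $\Gamma(P)$, search from each piece in turn along the arcs with tail outside $Z$. Label the visited nodes with the piece, and never visit a node that already has $\beta+1$ labels. Every node reachable from such a node also has $\beta+1$ labels already. So each node receives the first $\beta+1$ pieces that contain its $Z$-ancestors, or all of them if there are fewer, in total time $O(\beta\,\vol(U))$. Finally, a node $t$ lies in at most $\beta$ sets $\Gamma(P)$ per partition. The sets added to $R_t$ thus have total volume $\OO(\vol(U)/q)$, which sums to $\OO(\vol(U))$ over $T$.

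{\em Correctness.} With high probability all of the following hold.
\begin{itemize}
\item The conclusion of Proposition \ref{partition} holds in every stage.
\item If the final set $Z$ hits $X$, then the final sample meets $X$. This fails with probability at most $e^{-10L}$.
\item In each stage, consider the first partition in which $X$ meets at most $\beta$ pieces, if there is one. Each of its pieces that misses $X$ lies in a set $Y$ of step 1 that misses $X$. For a given piece, one trial achieves this with probability at least $1/(4\beta)$. So the failure probability is at most $ne^{-10L}$ per stage.
\end{itemize}
Suppose that $X$ meets $T$, that $X$ misses $T'$, that $Z$ does not enclose $X$, and that no candidate of step 1 captures $X$. Then the final set $Z$ spares $X$, and so do its subsets. Hence every stage has a partition as in the third item, which we call {\em good}.

Consider a good partition and one of its sets $Y$ that misses $X$. If $\emptyset\ne X\cap B\ne X$, Proposition \ref{rigid} and submodularity give $g(B\cup X)<g(B)$, against the choice of $B$. If $X\cap B=\emptyset$, then $X\subseteq C$ and step 1 captures $X$. Hence $X\subseteq B$. As $\partial B\cap U$ is added to $Z$, in step 2 all the $Z$-ancestors of nodes of $X$ lie in $B$, and so outside $Y$. This holds for every such $Y$. Therefore these ancestors lie in the at most $\beta$ pieces that meet $X$.

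Now fix $t\in X\cap T$ and let $v\in X$. By (\ref{eq:anc}), for the final set $Z$ the nodes $t$ and $v$ have a common $Z$-ancestor $y\notin Z$. It is a common ancestor for all earlier values of $Z$ as well. Since $y\notin Z$, the node $y$ left $O$ in some stage. In the good partition of that stage, the piece $P$ containing $y$ is not a hub, and $t,v\in\Gamma(P)$. So $v\in R_t$. This proves that $(t,R_t)$ captures $X$.
\end{proof}

\subsection{Changing the matching} \label{rematch}

It remains to make progress when $Z$ encloses $X$. In this case we can approximate $\partial X$ and choose a matching that leaves most of it unused. This is the only step that needs (R2).

\begin{proposition} \label{newframe}
Given $Z\subseteq U$, one can compute at cost $\OO(\vol(U))$ frames $(U',\pi')$ whose sets $U'$ partition $U$. If $Z$ encloses $X$, then with probability at least $2/5$ one of them has $X\subseteq U'$ and $g'(X)\le r/\sqrt M$, where $g'$ is the function $g$ of that frame.
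\end{proposition}
\begin{proof}
Let $\rho_1=60L^2\rho$. Run {\sc Grow} on the forest with no arcs and all roots active, with $Z_0=Z$, $\Delta=\infty$, and $\rho_1$ in place of $\rho$. Every root $v$ of the result has stalled, and $|\partial_ZA_v|<\rho_1$. Let $\sigma_v$ be the set of starting nodes of a largest fan from $\partial A_v$ to $v$ through $A_v\setminus\{v\}$. These nodes need not belong to $U$.

Apply Proposition \ref{cluster} to the sets $\sigma_v$ with $\delta=6\rho_1$. For each class, let $U'$ be the union of the trees of its roots, and let $\sigma$ be any one of its sets. Choose a frame $(U',\pi')$ that minimizes $|\pi'(U')\cap\pi(\sigma)|$. To do so, compute a maximum bipartite matching from $U'$ to a copy of $N(U')\setminus\pi(\sigma)$, and augment it within a copy of $N(U')$ until it covers $U'$. This takes two flows, and it is possible because $\pi$ covers $U'$. The sets $A_v$ are disjoint, and so are the sets $U'$, which gives the cost bound.

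Suppose that $Z$ encloses $X$. By Proposition \ref{grow}, some node of $\partial_ZX$ is the tail of an inserted arc with probability at most $3\rho\cdot2L^2/\rho_1=1/10$. Assume that this does not happen. Then no arc of the forest enters $X$, so every tree that meets $X$ has its root in $X$.

Let $v\in X$ be a root. Since $A_v\setminus\{v\}\subseteq U\setminus Z$ by construction, we have $\partial X\cap A_v\subseteq\partial_ZX$. By (\ref{eq:menger}) there is a set $A$ with $v\in A\subseteq A_v$ and $|\partial A|\le|\sigma_v|$. Inequality (\ref{eq:key}) gives
$$|\partial X|\le|\partial X\cap A|+|\partial X\cap\partial A|+|X\cap\partial A|\le3\rho+|\sigma_v|.$$
At most $|X\cap Z|+|\partial_ZA_v|\le\rho+\rho_1$ nodes of $\sigma_v$ lie in $X$. A path of the fan that starts outside $X\cup\partial X$ has an inner node in $\partial X\cap A_v$, so there are at most $3\rho$ such paths. Hence $|\sigma_v\setminus\partial X|\le\rho_1+4\rho$. By the displayed inequality, $|\partial X\setminus\sigma_v|\le\rho_1+7\rho$. So $\sigma_v$ is at distance at most $3\rho_1$ from $\partial X$.

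It follows that, with conditional probability at least $1/2$, all the roots in $X$ fall in one class. For this class $X\subseteq U'$, and $\sigma$ is at distance $O(L^3\rho_1)=O(L^5r/M)$ from $\partial X$. This distance is at most $r/\sqrt M$ for large $n$.

For $A\subseteq U'\setminus X$, condition (R2) gives
$$|N(A)\setminus N(X)|-|A|=s(A\cup X)-s(X)\ge0.$$
By Hall's theorem, $U'\setminus X$ can be matched into $V\setminus N(X)$. Together with $\pi$ on $X$, this is a matching of $U'$ that avoids $\pi(\partial X)$. Therefore $|\pi'(U')\cap\pi(\sigma)|\le|\sigma\setminus\partial X|$. At least $|\sigma\cap\partial X|-|\sigma\setminus\partial X|$ nodes of $N(X)$ thus lie outside $\pi'(U')$, and
$$g'(X)=s(X)-|N(X)\setminus\pi'(U')|\le|\partial X\setminus\sigma|+|\sigma\setminus\partial X|\le r/\sqrt M.$$
The probability of success is at least $\frac9{10}\cdot\frac12>\frac25$.
\end{proof}

\subsection{The vulnerability of an arbitrary network}

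Alternating the last two propositions, we can capture any rigid set.

\begin{theorem} \label{capture}
Given a frame $(U,\pi)$, one can compute at cost $\OO(\vol(U))$ a list of candidates such that each fixed set $X$ that is rigid in $U$ is captured with high probability.
\end{theorem}
\begin{proof}
We describe a recursive procedure that receives a frame and an integer $r$, and that captures $X$ with high probability if $g(X)\le r$. The first call has $r=n$.

Suppose that $r\le M$. Here we use the preconditioning argument of \cite{Q}. For each power of two $\nu\le2\,\vol(U)$, form $T$ by drawing $\lceil20L\,\vol(U)/\nu\rceil$ nodes of $U$ independently, with probabilities proportional to their degrees. Apply Proposition \ref{wrap} with $C=U$, $\eta=\phi=1/\nu$ and $k=r+2$. The cost is $\OO(\vol(U))$. When $\nu/2<\vol(X)\le\nu$, the set $T$ meets $X$ with probability at least $1-e^{-10L}$. Moreover $h(X)\le g(X)+1<k$, while $h(A)>g(A)\ge g(X)+1$ for each non-empty proper subset $A$ of $X$. So $X$ is captured.

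Suppose that $r>M$. Start with $T=U$ and apply Proposition \ref{halve} repeatedly, replacing $T$ by $T'$, until $T$ is empty. Output all the candidates found. We obtain at most $L+1$ sets $Z$. For each of them apply Proposition \ref{newframe} independently $20L$ times, and recurse on all the resulting frames with $\lfloor r/\sqrt M\rfloor$ in place of $r$.

The set $X$ meets the first $T$ and misses the last one. So with high probability it is captured, or one of the sets $Z$ encloses it. In the second case, with high probability some recursive call has $X\subseteq U'$ and $g'(X)\le\lfloor r/\sqrt M\rfloor$, and $X$ is rigid in $U'$. Following the first such call at each level proves correctness.

The recursion has depth $O(L/d)=O(d^2)$. From one level to the next, the total volume of the frames grows by a factor of at most $20L(L+1)$. The total volume over all calls is therefore $2^{O(d^2\log L)}\vol(U)$. Apart from its subcalls, each call costs $\OO(1)$ times its volume.
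\end{proof}

To apply Theorem \ref{capture} to an atom $X$, we need a frame that contains $X$ but no neighbor of some node of $X$. Deleting the neighbors of a random sample from the whole graph fails when $X$ is much smaller than $N(X)$. We therefore first group the nodes by their neighborhoods.

\begin{theorem} \label{main}
There is a randomized algorithm that, given a simple connected undirected graph $G$ with $n\ge2$ nodes and $m$ edges, runs in time $m^{1+o(1)}$ and, with probability at least $1-1/n$, returns $\vg_G$ and all the inclusion-minimal non-empty independent sets $S$ with $|S|-|N(S)|=\vg_G$. More precisely, the total size of its maximum flow problems and its remaining running time are both at most
$$m\cdot2^{O((\log n)^{2/3}\log\log n)}.$$
\end{theorem}
\begin{proof}
Compute the smallest minimizer $A$ of $s$ over all subsets of $V$. If $s(A)<0$, then $A$ is independent by (\ref{eq:I}) and is contained in every optimal set. So it is the only atom, and we stop. Otherwise Hall's theorem shows that a frame $(V,\pi)$ exists, and one flow finds it.

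For every power of two $\ell\le2n$ we repeat the following {\em trial} $\Theta(L^4)$ times. Apply Proposition \ref{cluster} to the sets $N(v)$, $v\in V$, with $\delta=2\ell$, and put $b=2cL^3\ell$. For each resulting class $C\subseteq V$, choose $w\in C$ and put $C_1=C\cap N(w)$ and $C_2=C\setminus N(w)$.
\begin{enumerate}
\item If $|C_1|\le2b$, form $T$ by including each node of $C$ independently with probability $1/(8b)$. Let $U=C\setminus N(T)$. If $U\ne\emptyset$, apply Theorem \ref{capture} to $U$ and the restriction of $\pi$.
\item If $|C_1|>2b$, draw $\lceil|C|/b\rceil$ independent uniform nodes $t\in C$ and output the candidates $(t,C\setminus N(t))$.
\end{enumerate}

{\em Cost of a trial.} Case 1 costs $\OO(\vol(C))$. For case 2, recall that the neighborhoods of two nodes of $C$ are at distance at most $b$. So each node of $C_1$ has at most $b$ neighbors in $C_2$, and each node of $C_2$ has at most $b$ non-neighbors in $C_1$. Counting pairs gives
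$$|C_1||C_2|\le b|C_1|+b|C_2|.$$
Since $|C_1|>2b$, it follows that $|C_2|\le2b$. Consequently $|C\setminus N(t)|\le3b$ for all $t\in C$. Also $\deg w>2b$, so $|C|\le2\deg w$, and all degrees in $C$ lie between $\frac12\deg w$ and $\frac32\deg w$. Each candidate thus costs $\OO(b\deg w)$, and case 2 costs $\OO(|C|\deg w)=\OO(\vol(C))$. A whole trial costs $\OO(m)$.

{\em Success of a trial.} Fix an atom $X$ and consider the value $\ell$ with $\ell/2<|X|\le\ell$. For $v\in X$, the inequality $s(\{v\})\ge s(X)$ gives $|N(X)\setminus N(v)|<\ell$. So the sets $N(v)$, $v\in X$, have pairwise distance at most $2\ell$. With probability at least $1/2$ the set $X$ lies in one class $C$; suppose that it does.

In case 2, some drawn node lies in $X$ with probability at least $1-e^{-|X|/b}=\Omega(L^{-3})$. Its candidate captures $X$, because $X$ is independent.

In case 1,
$$|N(X)\cap C|\le|C_1|+|N(X)\setminus N(w)|\le2b+\ell+b\le4b.$$
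So $T$ misses $N(X)$ with probability at least $1/2$. Since $X\cap N(X)=\emptyset$, this event is independent of the event that $T$ meets $X$, which has probability $\Omega(L^{-3})$. If both occur, then $X\subseteq U$, and a node of $T\cap X$ has no neighbor in $U$. By Proposition \ref{atoms} the set $X$ is rigid in $U$, and it is captured with high probability.

Thus $\Theta(L^4)$ trials, with a large enough constant, capture $X$ with probability at least $1-n^{-2}$. There are at most $n$ atoms, because they are disjoint. So all of them are captured with probability at least $1-1/n$.

{\em Output.} For every candidate compute the minimizer described in item 3 of Proposition \ref{atoms}, at total cost $\OO(m)$. These sets are non-empty and independent, and they include all the captured atoms. Keep those of least surplus, scan them by increasing size, and retain a set if it is disjoint from all those retained before. Atoms are pairwise disjoint, and every other optimal set properly contains an atom. So if all atoms were captured, the retained sets are exactly the atoms, and their common surplus is $-\vg_G$. The total cost is $\OO(m)$, which is the stated bound.
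\end{proof}

\subsection{Sets of maximum power}

For $T\subseteq V$, let $S(T)$ be the set of nodes outside $T$ all of whose neighbors lie in $T$. The power $\bar q_G$ of \cite{BFR} is the maximum of $|S(T)|-|T|$ over the sets $T$ with $S(T)\ne\emptyset$.

\begin{corollary}
For a graph as in Theorem \ref{main}, the value $\bar q_G$ and a set attaining it can be computed in time $m^{1+o(1)}$ with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
By \cite[Proposition 3]{BFR}, $\bar q_G=\vg_G$. An atom $X$ satisfies $X\subseteq S(N(X))$, so $N(X)$ attains this value.
\end{proof}

\section{Related literature} \label{related}

The number $-\vg_G$ is known in parameterized complexity as the minimum surplus of $G$. Lokshtanov et al.\ \cite{LNRRS} find sets of minimum surplus by fixing variables of the vertex cover linear program, much as in \cite{BFR}; see also Harris and Narayanaswamy \cite[Propositions 6 and 7]{HN}. Iwata, Oka and Yoshida \cite{IOY} find independent sets of surplus zero in linear time from a maximum flow. Our contribution concerns positive minimum surplus.

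The closest algorithmic work is on global cuts in digraphs, since in a frame $s(A)$ is the size of a vertex cut. For unweighted directed vertex connectivity $\kappa$, Chuzhoy, Mosenzon and Trabelsi \cite{CMT} obtain time $\min\{m^{1+o(1)}\kappa,\,n^{2+o(1)}\}$, the second bound being due to Li et al.\ \cite{LNPSY}. Quanrud \cite{Q} and Mosenzon \cite{Mo} give almost-linear approximation schemes. Proposition \ref{wrap} and the case $r\le M$ of Theorem \ref{capture} are adaptations of these methods, whose exact versions lose a factor equal to the cut value.

Fleischmann, Li, Saranurak and Wang \cite{FLSW} compute a minimum directed {\em edge} cut exactly in almost-linear time. They sample an arborescence that crosses the cut once and then apply a reduction of Cen et al.\ \cite{CLN}. From these papers we take the idea of decomposing a random tree that rarely enters the unknown set. We do not use their theorems, because our problem differs in two ways.
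\begin{enumerate}
\item Our cuts count nodes, and one node may send many arcs into $X$. As noted in \cite{CMT}, the usual splitting of nodes does not appear to reduce global vertex cuts to global edge cuts.
\item Our minimum ranges over independent sets only. As Section \ref{informal} shows, it can be far larger than the minimum over all sets.
\end{enumerate}

Several smaller ingredients are also known. Condition (R1) is the analogue of the in-solid sets of B\'ar\'asz, Becker and Frank \cite{BBF}. The rounds of {\sc Grow} follow the pattern of Bor\r{u}vka's spanning tree algorithm, and the common random order is min-wise sampling \cite{Br}. The fact that the nodes on a very small side of a minimum vertex cut have nearly equal neighborhoods is exploited in \cite{LNPSY}. To our knowledge, the regrowing argument of Proposition \ref{partition}, the elimination of hubs in Proposition \ref{halve}, the change of matching in Proposition \ref{newframe}, and the reduction from atoms to rigid sets are new.

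\section{Conclusion} \label{conclusion}

The exact vulnerability of an unweighted network, together with all its minimal optimal sets, can be computed with high probability in almost-linear time. Up to a factor $n^{o(1)}$, measuring the safety margin of a non-vulnerable network is thus no harder than reading the network.

The result is asymptotic. The subpolynomial factors are large, we have not implemented the algorithm, and we do not claim that it beats linear programming on networks of the size studied in \cite{BFR}. The algorithm is of Monte Carlo type: the sets it returns certify a lower bound on $\vg_G$, but not their own optimality. It also does not compute the optimum of each of the $n$ programs of \cite{BFR} separately. Whether $\vg_G$ can be computed deterministically in almost-linear time is left open.

\begin{thebibliography}{99}

\bibitem{BBF} M. B\'ar\'asz, J. Becker, and A. Frank. An algorithm for source location in directed graphs. {\em Operations Research Letters}, 33, 2005.

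\bibitem{BFR} E. Bozzo, M. Franceschet, and F. Rinaldi. Vulnerability and power on networks. arXiv:1312.5598, 2013.

\bibitem{BCK} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In {\em FOCS}, 2023. arXiv:2309.16629.

\bibitem{Br} A. Z. Broder. On the resemblance and containment of documents. In {\em Compression and Complexity of Sequences}, 1997.

\bibitem{CLN} R. Cen, J. Li, D. Nanongkai, D. Panigrahi, K. Quanrud, and T. Saranurak. Minimum cuts in directed graphs via partial sparsification. In {\em FOCS}, 2021.

\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In {\em FOCS}, 2022.

\bibitem{CMT} J. Chuzhoy, R. Mosenzon, and O. Trabelsi. Faster algorithms for global minimum vertex-cut in directed graphs. In {\em SODA}, 2026. arXiv:2512.24355.

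\bibitem{DIIM} M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In {\em SoCG}, 2004.

\bibitem{FLSW} H. Fleischmann, J. Li, T. Saranurak, and B. Wang. Directed global minimum cut in almost-linear time. arXiv:2610.10898, 2026.

\bibitem{HN} D. G. Harris and N. S. Narayanaswamy. A faster algorithm for Vertex Cover parameterized by solution size. arXiv:2205.08022, 2022.

\bibitem{IOY} Y. Iwata, K. Oka, and Y. Yoshida. Linear-time FPT algorithms via network flow. In {\em SODA}, 2014. arXiv:1307.4927.

\bibitem{LNPSY} J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak, and S. Yingchareonthawornchai. Vertex connectivity in poly-logarithmic max-flows. In {\em STOC}, 2021. arXiv:2104.00104.

\bibitem{LNRRS} D. Lokshtanov, N. S. Narayanaswamy, V. Raman, M. S. Ramanujan, and S. Saurabh. Faster parameterized algorithms using linear programming. arXiv:1203.0833, 2012.

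\bibitem{Mo} R. Mosenzon. Almost-optimal approximation algorithms for global minimum cut in directed graphs. In {\em STOC}, 2026.

\bibitem{Q} K. Quanrud. Approximating directed connectivity in almost-linear time. In {\em STOC}, 2026. arXiv:2512.00176.

\end{thebibliography}

\end{document}
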